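# Global Nash Equilibrium Seeking in $N$-coalition Noncooperative Games without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Hu, Lewis and Xie proved semi-global convergence to a neighborhood of the Nash equilibrium in $N$-coalition games with $\mathcal C^2$ costs and a strictly monotone pseudo-gradient. This paper makes the convergence global and exact, and replaces monotonicity by a condition called detectability. For every detectable game with continuous gradients, a strategy is given that satisfies a global $\mathcal{KL}$ estimate with no offset. It sends one bit per link per time slot and uses no links between coalitions. Detectability is also necessary for such an estimate, for any deterministic strategy that stays at rest when started at an equilibrium. For analytic costs the convergence is exponential, however degenerate the equilibrium is, and this order of convergence is optimal. For polynomial costs, a single strategy with no tuning works in every detectable game.

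## I. INTRODUCTION

In many networked systems, agents cooperate inside a group while the groups compete. The $N$-coalition noncooperative game of [1] models this situation. Each coalition minimizes the sum of its members' costs, and each member has access to its own cost only. Noncooperative games and social cost minimization are special cases.

Ye, Hu, Lewis and Xie [2] combined gradient play with dynamic average consensus along interference graphs. Their main result [2, Theorem 1] assumes $\mathcal C^2$ costs and a strictly monotone pseudo-gradient. For each pair $(\Delta,v)$ and each gain $\delta<\delta^*(\Delta,v)$, it gives
$$\|\chi(t)\|\le\phi(\|\chi(0)\|,\delta t)+v\qquad\text{if }\|\chi(0)\|<\Delta,\tag{1}$$
where $\phi\in\mathcal{KL}$ and $\chi$ collects the action errors and the consensus errors. For their strategy the offset $v$ cannot be removed (Example 1 below).

Later work on multi-coalition games treats nonsmooth costs and constraints [3], linear convergence under strong monotonicity [4], [5], and restricted strong monotonicity [6]. For games between individual players, convergence is known in monotone and certain hypomonotone regimes [7], with rates in the monotone case [8]. Exponential convergence at a finite bit rate is known under strong monotonicity [9]. These results rest on monotonicity or a quantitative relaxation of it. They do not determine in which games an estimate such as (1) is attainable.

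The closest work without monotonicity concerns uncoupled learning. Hart and Mas-Colell [10] showed that first-order uncoupled dynamics can fail even when the equilibrium is unique. Toonsi and Shamma [11] stabilized mixed equilibria locally with higher-order dynamics. In finite games, Young [12] and Babichenko [13] reached pure equilibria under interdependence or genericity conditions, which let a player notice the moves of others.

The present design borrows that idea, together with signalling through the plant from decentralized control [14] and zooming from quantized control [15]. Here the action space is unbounded, the influence between coalitions is unknown and may be one-sided or absent, and the signals themselves must die out.

The contributions are as follows.

1. A strategy is designed whose actions satisfy (1) with $v=0$ and $\Delta=\infty$ in every detectable game (Theorem 1). No monotonicity, convexity or Lipschitz condition is needed. Every game covered by [2, Theorem 1] is detectable, as is every monotone game with a unique equilibrium.
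2. Detectability is shown to be necessary, even with unlimited communication inside the coalitions (Theorem 2). To our knowledge, no such characterization was known.
3. Every detectable analytic game is solved exponentially fast over one-bit links (Theorem 3), and no faster order is possible (Theorem 4). For polynomial games, a nearly exponential rate needs no information about the costs (Corollary 1).

## II. PROBLEM FORMULATION

There are $N\ge1$ coalitions, and coalition $i$ has $m_i\ge1$ agents. Label the agents $a=1,\dots,n$, where $n=\sum_i m_i$, and write $a\in i$ for membership. Agent $a$ controls $x_a\in\mathbb R$ and has cost $f_a(\mathbf x)$. Coalition $i$ has action vector $\mathbf x_i$ and cost $f^i=\sum_{a\in i}f_a$. Put
$$F_a(\mathbf x)=\frac{\partial f_a(\mathbf x)}{\partial\mathbf x_i}\quad(a\in i),\qquad \mathcal P_i=\sum_{a\in i}F_a .$$
The pseudo-gradient is $\mathcal P=(\mathcal P_1,\dots,\mathcal P_N)$. For a set $U$ of coalitions, $\mathbf x_U$, $\mathcal P_U$ and $F_U$ stack the corresponding quantities, and $\mathbf x_{-U}$ holds the remaining actions. From now on $\|\cdot\|$ is the maximum norm.

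**Definition 1.** A profile $\mathbf x^*$ is a Nash equilibrium if $f^i(\mathbf x^*)\le f^i(\mathbf x_i,\mathbf x^*_{-i})$ for all $i$ and all $\mathbf x_i$.

Time is divided into slots $t=0,1,\dots$. In slot $t$ the profile $\mathbf x(t)$ is played. Agent $a\in i$ measures $F_a(\mathbf x(t))$, as in [2], and sends one bit on each of its outgoing links in the communication graph $\mathcal G_C^i$. No link joins two coalitions, and no agent observes another's action. Each agent knows $t$, its own label and the coalition sizes.

**Assumption 1.** The maps $F_a$ are continuous, and a Nash equilibrium $\mathbf x^*$ exists. In particular, $\mathcal P(\mathbf x^*)=0$.

**Assumption 2.** Each $\mathcal G_C^i$ is a strongly connected directed graph.

Both assumptions follow from those of [2, Theorem 1]. The objective is to achieve, for some $\phi\in\mathcal{KL}$,
$$\|\mathbf x(t)-\mathbf x^*\|\le\phi(\|\mathbf x(0)-\mathbf x^*\|,t)\qquad\text{for all }\mathbf x(0)\in\mathbb R^n,\ t\ge0.\tag{2}$$

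**Definition 2.** A *false equilibrium* of a nonempty set $U$ of coalitions is a vector $\mathbf x_U\ne\mathbf x_U^*$ with $\mathcal P_U(\mathbf x_U,\mathbf x^*_{-U})=0$. The game is *detectable* if there is $\gamma\in\mathcal K$ such that, for every $U$ and every false equilibrium $\mathbf x_U$, some $\mathbf y$ satisfies
$$\|\mathbf y-\mathbf x^*_{-U}\|\le\gamma(\|\mathbf x_U-\mathbf x^*_U\|),\qquad F_U(\mathbf x_U,\mathbf y)\ne F_U(\mathbf x_U,\mathbf x^*_{-U}).$$

In words, whenever some coalitions are content with wrong actions, the others can make one of their agents notice a change. When $U$ contains all coalitions, the condition says that $\mathbf x^*$ is the only zero of $\mathcal P$.

**Remark 1.** A strictly monotone game has no false equilibria at all, because $\mathbf x=(\mathbf x_U,\mathbf x^*_{-U})$ would satisfy $(\mathbf x-\mathbf x^*)^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x^*))=0$.

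**Remark 2.** Agents with integrator dynamics, as in [2], can move linearly between consecutive profiles. Then (2) holds in continuous time, with $t$ replaced by $\max\{t-1,0\}$ on the right.

## III. $N$-COALITION NONCOOPERATIVE GAMES WITHOUT MONOTONICITY

This section describes the strategy, states the convergence results, and discusses special cases.

### A. Nash equilibrium seeking strategy design

Agent $a$ stores a nominal action $z_a$, initially $x_a(0)$, and plays it unless stated otherwise. The strategy repeats one routine, called a *level*. A level has a center $\mathbf c$, of which agent $a$ knows only $c_a$. Its common parameters are radii $0<\rho\le r$, a resolution $\varepsilon>0$, and positive integers $k$ (degree), $M$ (number of cells) and $B$ (word length).

The following conventions are used.

- The *reading* $q_a(\mathbf x)$ is $F_a(\mathbf x)/\varepsilon$ rounded to the nearest integer vector, with a fixed rule for ties.
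- Integers are transmitted modulo $2^B$. A sum is *decoded* entrywise as its representative in $[-2^{B-1},2^{B-1})$.
- To *flood*, the agents spend $n$ slots replacing a flag bit by the OR of their own flag and the flags received. By Assumption 2, this delivers a bit from any agent to its whole coalition.
- A coalition is *asleep* or *awake*. Let $\mathcal J=\{0,\dots,kM\}^n$. When a coalition *plays the index* $p\in\mathcal J$, its agent $a$ plays $c_a-r+2rp_a/(kM)$ if the coalition is awake, and $z_a$ if it is asleep.

All coalitions begin the level asleep.

**Step 1 (test).** Each agent projects $z_a$ onto $[c_a-\rho,c_a+\rho]$. The profile $\mathbf z$ is played, and the readings are flooded bit by bit. A coalition wakes if the decoded sum of its readings has norm greater than $n$.

**Step 2 (scan).** In a *scan*, all coalitions play all indices of $\mathcal J$ in a fixed order. Afterwards, a sleeping coalition wakes, by flooding, if one of its agents obtained a reading different from $q_a(\mathbf z)$. The agents perform $N$ scans. Agent $a$ stores its readings from the last scan as a table $T_a(p)$, $p\in\mathcal J$.

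Draw an arc from coalition $i'$ to coalition $i$ if $T_a(p)\ne T_a(p')$ for some $a\in i$ and some $p,p'$ that differ only in the block of $i'$. The *ancestors* of $i$ are $i$ itself and the coalitions with a directed path to $i$.

**Step 3 (signal).** To *broadcast* a bit, its sender sets its flag to that bit, and all other agents set theirs to $0$. The following two operations are then repeated $N$ times.

- All coalitions flood their flags.
- For each coalition $i'$ and each ordered pair $p\ne p'$ differing only in the block of $i'$, one slot is used. Coalition $i'$ plays $p'$ if its flag was $1$ after the latest flooding, and $p$ otherwise. The other coalitions play $p$. An agent with $T_a(p)\ne T_a(p')$ that reads $T_a(p')$ sets its flag to $1$.

Each agent in turn broadcasts the bit $1$, followed by its table modulo $2^B$.

**Step 4 (update).** Let $i$ be awake, with ancestor set $A$. By Lemma 1 below, its agents know $A$ and the tables of the agents in $A$, and these tables depend on $p_A$ only. For each coalition in $A$, they decode the sum of its tables and multiply by $\varepsilon$. They interpolate these data by piecewise polynomials of degree $k$ (Section VI-A), which gives a model $Q_A(\mathbf x_A)$ of $\mathcal P_A$. They compute the lexicographically first solution $\hat{\mathbf x}_A$ of
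$$\min\{\|Q_A(\mathbf x_A)\|:\ \|\mathbf x_A-\mathbf c_A\|\le\rho\}\tag{3}$$
and set $\mathbf z_i=\hat{\mathbf x}_i$. Sleeping coalitions keep their nominal actions.

**Schedule.** The strategy runs stages $s=1,2,\dots$, and stage $s$ consists of levels $j=0,1,\dots,d_s$. Level $0$ has center $\mathbf x(0)$ and radius $\rho=R_s\ge1$. Level $j\ge1$ is centered at the current $\mathbf z$ and has radius $\rho=\rho_j$. Here $R_s\to\infty$, $d_s\to\infty$ and $1\ge\rho_1>\rho_2>\cdots\to0$. All parameters are fixed in advance. The resolution of level $j$ in stage $s$ is written $\varepsilon_{s,j}$.

**Remark 3.** Different coalitions may solve different problems (3), and they never have to agree. The analysis shows that each of these solutions is close to the corresponding part of $\mathbf x^*$.

### B. Convergence analysis

The first lemma holds in every game and for all parameter values.

**Lemma 1.** Under Assumption 2, a level has the following properties.

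(i) The tables of a sleeping coalition are constant, equal to $q_a(\mathbf z)$. The ancestor set $A$ of an awake coalition consists of awake coalitions, whose tables depend on $p_A$ only. The agents of that coalition learn $A$ and these tables modulo $2^B$.

(ii) The level lasts a predetermined number of slots, between $B$ and $C_n(kM+1)^{3n}B$, where $C_n$ depends only on $n$.

(iii) If $\|\mathbf z-\mathbf c\|\le\rho$ and $\|\mathcal P(\mathbf z)\|\le\varepsilon/2$, the level is *silent*: only $\mathbf z$ is played, and $\mathbf z$ is unchanged.

*Proof:* See Section VI-B. ∎

For a detectable game, define $\omega(u)=\max\{\|\mathcal P(\mathbf x)\|:\|\mathbf x-\mathbf x^*\|\le u\}$ and
$$\sigma_U(\mathbf x_U;h)=\max\Big\{\|\mathcal P_U(\mathbf x_U,\mathbf x^*_{-U})\|,\ \max_{\|\mathbf y-\mathbf x^*_{-U}\|\le h}\|F_U(\mathbf x_U,\mathbf y)-F_U(\mathbf x_U,\mathbf x^*_{-U})\|\Big\}.$$
For $0<v\le\rho$, define the *detectability margin*
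$$\psi(v,\rho)=\min\{\sigma_U(\mathbf x_U;\gamma(2\rho)):\ U\ne\emptyset,\ v\le\|\mathbf x_U-\mathbf x_U^*\|\le2\rho\}.\tag{4}$$
It is positive by Definition 2, continuity and compactness, and it is nondecreasing in $v$.

**Definition 3.** Let $\lambda=2^{kn}$. A level is *accurate for the target* $v\in(0,\rho]$ if $r=\rho+\gamma(2\rho)$ and the following hold.

(A1) For some $u\in(0,v]$, we have $2\omega(u)<\psi(v,\rho)$ and $8n\lambda\varepsilon<\psi(u,\rho)$.

(A2) On every cube of half-width $r$ inside $\{\|\mathbf x-\mathbf x^*\|\le2r\}$, interpolating any $F_a$ in any subset of the variables, with the others held fixed, has error at most $\varepsilon$.

(A3) $2^{B-1}>n+\omega(2r)/\varepsilon$.

For any $\rho$, $v$ and $k$, these conditions are met by taking $u$ small, then $\varepsilon$ small, and then $M$ and $B$ large.

**Lemma 2.** Suppose that Assumptions 1–2 hold and the game is detectable. If a level is accurate for $v$ and $\|\mathbf c-\mathbf x^*\|\le\rho$, then every profile played in it is within $2r$ of $\mathbf x^*$, and it ends with $\|\mathbf z-\mathbf x^*\|\le v$.

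*Proof:* See Section VI-C. ∎

For $s\ge2$, put $\eta_s=\rho_{d_{s-1}+1}$. Call a schedule *admissible* if it has the following two properties.

(S1) For all large $s$, each level $j$ of stage $s$ is accurate for $\rho_{j+1}$.

(S2) For each fixed $j\ge0$, we have $\varepsilon_{s,j}\ge2\omega(\eta_s)$ for all large $s$.

**Theorem 1.** Suppose that Assumptions 1–2 hold and the game is detectable. Then admissible schedules exist, and under each of them the actions satisfy (2) for some $\phi\in\mathcal{KL}$.

*Proof:* See Section VI-D. ∎

**Remark 4.** A schedule can be chosen from $\gamma$, a lower bound on $\psi$, and moduli of continuity of the $F_a$ on balls around $\mathbf x^*$. The gain $\delta^*$ in [2] depends on data of the same kind. These data do not change when the game is translated, so the schedule contains no information about the location of $\mathbf x^*$. Unlike $\delta^*$, it does not depend on an initial bound $\Delta$ or an accuracy $v$.

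For the converse, a *strategy* is any deterministic rule by which each agent chooses its actions and messages from its own initial action, its measurements, and the messages received from its coalition. The messages may be arbitrary. A strategy is *resting* if, in every strongly monotone quadratic game, the actions stay at the equilibrium when started there. Any strategy that achieves (2) in those games is resting, since $\phi(0,t)=0$. The proposed strategy is resting for every schedule, by Lemma 1(iii).

**Theorem 2.** Suppose that Assumptions 1–2 hold. Some resting strategy achieves (2) in a given game if and only if that game is detectable.

*Proof:* See Section VI-E. ∎

The next results concern speed. Note that $t$ counts both the measurements per agent and the bits per link.

**Theorem 3.** Suppose that Assumptions 1–2 hold, the game is detectable, and one of the following is true.

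(i) The costs are real analytic on $\mathbb R^n$.

(ii) The $F_a$ are locally Lipschitz, and there is $\theta>0$ with $\|\mathcal P_U(\mathbf x_U,\mathbf x^*_{-U})\|\ge\theta\|\mathbf x_U-\mathbf x_U^*\|$ for all $U$ and all $\mathbf x_U$ near $\mathbf x_U^*$.

Then there are an admissible schedule, $\kappa\in\mathcal K$ and $\nu>0$ such that
$$\|\mathbf x(t)-\mathbf x^*\|\le\kappa(\|\mathbf x(0)-\mathbf x^*\|)\,e^{-\nu t}\qquad\text{for all }\mathbf x(0)\in\mathbb R^n,\ t\ge0.\tag{5}$$

*Proof:* See Section VI-F. ∎

Condition (ii) covers strongly monotone games with $\mathcal C^2$ costs. Under (i), the Jacobian of $\mathcal P$ at $\mathbf x^*$ may even be zero.

**Corollary 1.** Suppose that Assumptions 1–2 hold. Take $R_s=d_s=s$ and $\rho_j=2^{-2^j}$. In level $j$ of stage $s$, take
$$r=3\rho,\qquad k=s,\qquad M=1,\qquad \varepsilon=2^{-s^22^j},\qquad B=s^22^{j+1}.$$
This one schedule achieves (2) in every detectable game with polynomial costs. Moreover,
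$$\|\mathbf x(t)-\mathbf x^*\|\le\exp\big(-\nu_n\,t/(\log t)^{3n+4}\big)$$
for all large $t$, where $\nu_n>0$ depends only on $n$.

*Proof:* See Section VI-G. ∎

**Theorem 4.** Let $a\ne b$ be agents of one coalition. For $\zeta\in[0,1]$, let $f_a=\frac12x_a^2-\zeta x_b$, and let $f_{a'}=\frac12x_{a'}^2$ for all $a'\ne a$. Fix any strategy with one-bit links, started at $\mathbf x(0)=0$. For almost every $\zeta$, we have $\|\mathbf x(t)-\mathbf x^*\|\ge2^{-nt}$ for all large $t$.

*Proof:* See Section VI-H. ∎

These games all have the same data in the sense of Remark 4, so one schedule gives (5) for all of them. The exponential order in (5) is therefore optimal.

Detectability is easy to check in the following cases.

*Case I (monotone games).* Suppose that $\mathbf x^*$ is the only zero of $\mathcal P$ and that $(\mathbf x-\mathbf x^*)^T\mathcal P(\mathbf x)\ge0$ for all $\mathbf x$. This holds in every monotone game with a unique equilibrium. Then the game is detectable with any $\gamma$.

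Indeed, a false equilibrium violating Definition 2 would have $\mathcal P_U(\mathbf x_U,\mathbf y)=0$ for all $\mathbf y$ near $\mathbf x^*_{-U}$. Hence $(\mathbf y-\mathbf x^*_{-U})^T\mathcal P_{-U}(\mathbf x_U,\mathbf y)\ge0$ for these $\mathbf y$. Letting $\mathbf y\to\mathbf x^*_{-U}$ along every direction gives $\mathcal P_{-U}(\mathbf x_U,\mathbf x^*_{-U})=0$. So $\mathcal P$ would have a second zero.

*Case II ($N=2$).* If each $f^i$ is strictly convex in $\mathbf x_i$, a single coalition has no false equilibrium. The game is then detectable exactly when its Nash equilibrium is unique, however strong the coupling is.

*Case III ($N=1$).* A social cost minimization problem is detectable exactly when its minimizer is its only stationary point.

*Case IV ($m_i=1$ for all $i$).* There are no links, and the results apply to ordinary noncooperative games played without any messages.

**Remark 5.** The strategy is not a cheaper substitute for that of [2]. It needs a common clock, and its tables grow exponentially with $n$, so $\nu$ may be very small. Exponential query lower bounds for general fixed point problems [16] suggest that some such cost is inherent without monotonicity. No optimality in $n$ is claimed.

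## IV. EXAMPLES

**Example 1 (the offset in (1) is needed).** Take two coalitions of two agents, each pair joined by an edge of weight one. In the notation of [2], let
$$f_{11}=\tfrac14x_{11}^4,\quad f_{12}=\tfrac12x_{12}^2+x_{11}x_{21},\quad f_{21}=\tfrac14x_{21}^4,\quad f_{22}=\tfrac12x_{22}^2-x_{11}x_{21}.$$
This game is strictly monotone, with $\mathbf x^*=0$. Put $w_i=w_{i11}=-w_{i21}$. The strategy of [2] contains the closed subsystem
$$\dot x_{11}=-d_{11}(w_1+x_{11}^3),\qquad \dot w_1=-2w_1-x_{11}^3+x_{21},$$
$$\dot x_{21}=-d_{21}(w_2+x_{21}^3),\qquad \dot w_2=-2w_2-x_{21}^3-x_{11}.$$
The eigenvalues $\mu$ of its linearization solve $\mu^2(\mu+2)^2=-d_{11}d_{21}$, so $\mu=-1\pm\sqrt{1\pm\mathrm i\sqrt{d_{11}d_{21}}}$. For all positive gains, two have positive real part and two have negative real part.

The plane $w_1=w_2=0$ of initial states is not invariant under the linearization, so it is not tangent to the local stable manifold. If (2) held, the variables $w_i$ would also stay small and tend to zero from all nearby initial states, placing these states on that manifold. Hence (2) fails for every choice of gains. By Theorem 3(i), the present strategy converges exponentially.

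**Example 2 (a degenerate game that is not monotone).** Take three single-agent coalitions with costs $x_1x_2^3$, $x_2x_3^3$ and $x_3x_1^3$. Then $\mathcal P=(x_2^3,x_3^3,x_1^3)$ vanishes only at the equilibrium $0$, where its Jacobian is zero. Monotonicity fails, since $\mathbf x^T\mathcal P(\mathbf x)=-1$ at $(1,-1,0)$. Gradient play with any constant gains preserves volume, so it is not asymptotically stable.

Every nonempty proper set $U$ contains an agent that measures the cube of an action outside $U$. The game is therefore detectable, and (5) applies.

**Example 3 (uniqueness is not enough).** Take three single-agent coalitions with costs $0$, $x_2(x_1^2+x_3^2)$ and $x_2x_3$. Each cost is convex in its owner's action, and $0$ is the only equilibrium. However, $x_1=1$ is a false equilibrium of $U=\{1\}$, and $F_1$ is constant. By Theorem 2, no resting strategy achieves (2).

## V. CONCLUSION

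A resting strategy can make the equilibrium of an $N$-coalition game globally asymptotically stable, in the sense of (2), exactly when the game is detectable. One-bit links inside the coalitions suffice. For analytic costs this gives a dichotomy: either no resting strategy achieves (2), or it is achieved at an exponential rate. Measurement noise, games with several equilibria, and the best dependence on the number of agents are not treated here.

## VI. APPENDIX

### A. Preliminaries

*Comparison functions.* A function on $[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at $0$. A continuous function $\phi(\Delta,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $\Delta$ and decreases to $0$ in $t$.

*Interpolation.* Divide each side of a cube of half-width $r$ into $M$ equal parts. On each cell, use tensor-product Lagrange interpolation with $k+1$ equally spaced nodes per variable, endpoints included. The interpolant is continuous. If the data do not depend on an index, the interpolant does not depend on the corresponding variable.

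In one variable, the $l$th Lagrange basis polynomial is bounded by $\binom kl$ on its cell. Hence the interpolant is bounded by $\lambda=2^{kn}$ times the largest datum. Polynomials of degree at most $k$ are reproduced, so the error on a cell is at most $1+\lambda$ times the uniform distance to such polynomials. Uniformly over cubes in a compact set, the error therefore

- tends to $0$ with $r/M$ for a continuous function;
- is $O(r/M)$ for a Lipschitz function;
- is $O((r/M)^{k+1})$ for an analytic function;
- is zero for a polynomial of degree at most $k$.

*Two classical inequalities.* Let $H\ge0$ be real analytic on $\mathbb R^d$, with $0$ as its only zero. Łojasiewicz's inequality [17] states that on each compact set, $H(\mathbf w)\ge\theta\|\mathbf w\|^{\alpha}$ for some $\theta,\alpha>0$. If $H$ is a polynomial, Hörmander's inequality [18] gives $H(\mathbf w)\ge\theta\|\mathbf w\|^\alpha(1+\|\mathbf w\|)^{-\beta}$ on all of $\mathbb R^d$, for some $\theta,\alpha,\beta>0$.

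### B. Proof of Lemma 1

(i) If nobody wakes in Step 1, nobody moves and nobody wakes later. Otherwise, at most $N-1$ scans wake someone, and a scan that wakes nobody is repeated identically afterwards. In both cases the last scan wakes nobody. Thus $T_a(p)$ is the reading of agent $a$ whenever $p$ is played in Step 3, and the tables of sleeping coalitions equal $q_a(\mathbf z)$.

The action of a sleeping coalition does not depend on the index, so no arc leaves it. Hence $A$ consists of awake coalitions. No arc enters $A$ from outside. Changing the blocks outside $A$ one at a time shows that the tables in $A$ depend on $p_A$ only.

In a broadcast, a flag $1$ passes between coalitions only along arcs, and in each repetition it crosses every arc leaving a flagged coalition. Shortest paths have at most $N-1$ arcs. After the $N$th flooding, an agent's flag therefore equals the sender's bit if the sender belongs to an ancestor of the agent's coalition, and equals $0$ otherwise. The initial bits $1$ identify $A$, and the remaining bits deliver the tables.

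(ii) A broadcast takes at most $N(n+|\mathcal J|^2)$ slots, and there are at most $n(1+n|\mathcal J|B)$ broadcasts. Steps 1 and 2 take $O(n^3B+N(|\mathcal J|+n))$ slots. Since $|\mathcal J|=(kM+1)^n$, the upper bound follows. Step 1 alone takes at least $B$ slots.

(iii) The projection does nothing. Each coalition's sum of readings has norm at most $(1+n)/2\le n$, and decoding does not increase absolute values. So nobody wakes. ∎

### C. Proof of Lemma 2

Let $K=\{\mathbf x:\|\mathbf x-\mathbf c\|\le r\}$. This cube contains every profile played in the level. It contains the ball of radius $\gamma(2\rho)$ around $\mathbf x^*$, and it lies in the ball of radius $2r$. On $K$, each coalition's sum of readings has norm at most $\omega(2r)/\varepsilon+n/2$. By (A3), all sums are decoded exactly.

Let $\mathbf z$ be the nominal profile after the projection, so that $\|\mathbf z-\mathbf x^*\|\le2\rho$. Let $U$ be the set of coalitions that remain asleep. Let $A$ be either empty or the ancestor set of an awake coalition, and put $V=U\cup A$.

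For an agent $a$ in $V$, let $\hat F_a$ interpolate $\varepsilon T_a$ in the variables of the awake coalitions. By Lemma 1(i), it depends on $\mathbf x_A$ only, and it equals $\varepsilon q_a(\mathbf z)$ if $a$ is in $U$. Rounding changes each datum by at most $\varepsilon/2$. With (A2), this gives
$$\|F_a(\mathbf x)-\hat F_a(\mathbf x_A)\|\le\varepsilon+\lambda\varepsilon/2\le2\lambda\varepsilon$$
for all $\mathbf x\in K$ with $\mathbf x_U=\mathbf z_U$. For such $\mathbf x$, and for $\mathbf x'\in K$ with $\mathbf x'_V=\mathbf x_V$, it follows that
$$\|F_V(\mathbf x)-F_V(\mathbf x')\|\le4\lambda\varepsilon,\tag{6}$$
$$\|\mathcal P_U(\mathbf x)\|\le n\varepsilon+2n\lambda\varepsilon\le4n\lambda\varepsilon,\tag{7}$$
$$\|\mathcal P_A(\mathbf x)-Q_A(\mathbf x_A)\|\le2n\lambda\varepsilon.\tag{8}$$
Inequality (7) uses the fact that the coalitions in $U$ did not wake in Step 1.

*Sleeping coalitions.* Suppose $U\ne\emptyset$, and take $A=\emptyset$. By (6), (7) and (A1),
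$$\sigma_U(\mathbf z_U;\gamma(2\rho))\le4n\lambda\varepsilon<\psi(u,\rho).$$
Definition (4) then forces $\|\mathbf z_U-\mathbf x_U^*\|<u\le v$.

*Awake coalitions.* Let $A$ be the ancestor set of an awake coalition $i$. The profile $(\mathbf z_U,\mathbf x^*_{-U})$ lies in $K$ and is within $u$ of $\mathbf x^*$. By (8),
$$\|Q_A(\mathbf x_A^*)\|\le\omega(u)+2n\lambda\varepsilon.$$
Since $\mathbf x_A^*$ is feasible in (3), the same bound holds for $\|Q_A(\hat{\mathbf x}_A)\|$. Apply (6)–(8) at $(\mathbf z_U,\hat{\mathbf x}_A,\mathbf x^*_{-V})$ and use (A1):
$$\sigma_V\big((\mathbf z_U,\hat{\mathbf x}_A);\gamma(2\rho)\big)\le\omega(u)+4n\lambda\varepsilon<\tfrac12\psi(v,\rho)+\tfrac12\psi(u,\rho)\le\psi(v,\rho).$$
The point $(\mathbf z_U,\hat{\mathbf x}_A)$ is within $2\rho$ of $\mathbf x_V^*$, so by (4) it is within $v$. In particular, $\|\hat{\mathbf x}_i-\mathbf x_i^*\|\le v$. ∎

### D. Proof of Theorem 1

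*Existence of a schedule.* Choose any sequences $\rho_j$ and $d_s$ as in Section III-A. For each $j\ge1$, fix a level of radius $\rho_j$ that is accurate for $\rho_{j+1}$, and use it in every stage. Then (S2) holds for $j\ge1$, because $\omega(\eta_s)\to0$.

For each integer $R\ge1$, fix a level of radius $R$ that is accurate for $\rho_1$. Let $\varepsilon(R)$ be its resolution and $D(R)$ its duration. As level $0$ of stage $s$, use the largest $R\le s$ with
$$\varepsilon(R)\ge2\omega(\eta_s),\qquad D(R)\le2^s,\tag{9}$$
or $R=1$ if there is none. Every fixed $R$ satisfies (9) for large $s$. So $R_s\to\infty$, and the schedule is admissible.

*Uniform convergence.* Now take any admissible schedule. Let $J_s$ be the first level $j$ of stage $s$ with $\varepsilon_{s,j}<2\omega(\eta_s)$, or $d_s+1$ if there is none. By (S2), $J_s\to\infty$.

Fix $\Delta$, and let $\|\mathbf x(0)-\mathbf x^*\|\le\Delta$. Choose $s_0=s_0(\Delta)$ such that every stage $s\ge s_0$ satisfies (S1), $R_s\ge\Delta+1$ and $J_s\ge1$. In such a stage, Lemma 2 applies to level $0$, whatever happened earlier. It then applies to each later level in turn. The stage ends with $\|\mathbf z-\mathbf x^*\|\le\eta_{s+1}$.

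Each stage $s>s_0$ thus starts with $\|\mathbf z-\mathbf x^*\|\le\eta_s\le1$. Hence $\|\mathbf z-\mathbf x(0)\|\le R_s$ and $\|\mathcal P(\mathbf z)\|\le\omega(\eta_s)$. By Lemma 1(iii), the levels before $J_s$ are silent. Lemma 2 bounds the profiles played in the remaining levels. For every slot $t$ of stage $s$, we obtain
$$\|\mathbf x(t)-\mathbf x^*\|\le\max\{\eta_s,\ 2\rho_{J_s}+2\gamma(2\rho_{J_s})\}.\tag{10}$$
The right side tends to $0$ and does not depend on $\mathbf x(0)$.

*Stability.* Define
$$\Phi(\Delta,t)=\sup\{\|\mathbf x(t')-\mathbf x^*\|:\ t'\ge t,\ \|\mathbf x(0)-\mathbf x^*\|\le\Delta\}.$$
During any finite number of stages, the distance from $\mathbf x(0)$ is bounded in terms of the schedule alone. Together with (10), this shows that $\Phi$ is finite and tends to $0$ as $t\to\infty$.

Fix $t$. For small enough $\Delta\le1$, the number $2\omega(\Delta)$ is below the resolution of every level that begins by slot $t$. All these levels are then silent, so $\Phi(\Delta,0)\le\max\{\Delta,\Phi(1,t)\}$. Since $t$ is arbitrary, $\Phi(\Delta,0)\to0$ as $\Delta\to0$.

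Finally, $\Phi$ is nondecreasing in $\Delta$ and nonincreasing in $t$. Therefore
$$\phi(\Delta,t)=\Delta e^{-t}+\int_1^2\!\!\int_0^1\Phi\big(\xi\Delta,\max\{t-\tau,0\}\big)\,d\tau\,d\xi$$
is of class $\mathcal{KL}$ and dominates $\Phi$. This proves (2). ∎

### E. Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, let a resting strategy achieve (2), and put $\gamma=\phi(\cdot,0)$. Suppose that a false equilibrium $\mathbf x_U$ violates Definition 2 for this $\gamma$. Put $\bar{\mathbf x}=(\mathbf x_U,\mathbf x^*_{-U})$.

Define a second game by
$$f'_a(\mathbf x)=\tfrac12(x_a-\bar x_a)^2+\mathbf b_a^T\mathbf x_i\qquad(a\in i),$$
where $\mathbf b_a=F_a(\bar{\mathbf x})$ if $i\in U$, and $\mathbf b_a=0$ otherwise. In each coalition the $\mathbf b_a$ sum to zero, so the pseudo-gradient of this game is $\mathbf x-\bar{\mathbf x}$.

Start both games at $\bar{\mathbf x}$. In the second game nobody ever moves, and each agent $a$ in $U$ always measures $F_a(\bar{\mathbf x})$.

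We claim that the agents in $U$ have the same histories in both games. Suppose this holds before slot $t$. Then they play $\mathbf x_U$ in slot $t$ of the original game. By (2), the other actions are within $\gamma(\|\mathbf x_U-\mathbf x_U^*\|)$ of $\mathbf x^*_{-U}$. By the choice of $\mathbf x_U$, each agent $a$ in $U$ again measures $F_a(\bar{\mathbf x})$. These agents receive messages only from one another, so the claim follows by induction.

Thus $\mathbf x_U(t)=\mathbf x_U\ne\mathbf x_U^*$ for all $t$ in the original game, contradicting (2). ∎

### F. Proof of Theorem 3

**Lemma 3.** A detectable analytic game is detectable with $\gamma(u)=u$. For this $\gamma$, there are $\theta>0$ and an integer $\alpha\ge1$ such that $\psi(v,\rho)\ge\theta v^\alpha$ for $0<v\le\rho\le1$. If the costs are polynomials, there are such $\theta,\alpha$ and some $\beta>0$ with $\psi(v,\rho)\ge\theta v^\alpha(1+\rho)^{-\beta}$ for all $0<v\le\rho$.

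*Proof:* Fix $U$. Put $g=\|\mathbf x_U-\mathbf x_U^*\|_2^2$ and $\tau=g/(n(1+g))$, so that $\tau\le\|\mathbf x_U-\mathbf x_U^*\|$. Define
$$H(\mathbf x_U)=\|\mathcal P_U(\mathbf x_U,\mathbf x^*_{-U})\|_2^2+\int_{\|\mathbf w\|\le1}\|F_U(\mathbf x_U,\mathbf x^*_{-U}+\tau\mathbf w)-F_U(\mathbf x_U,\mathbf x^*_{-U})\|_2^2\,d\mathbf w,$$
omitting the integral if $U$ contains all coalitions. This function is analytic and vanishes at $\mathbf x_U^*$.

Any other zero would be a false equilibrium at which $F_U(\mathbf x_U,\cdot)$ is constant on an open set. By analyticity it would be constant everywhere, which detectability excludes. So $\mathbf x_U^*$ is the only zero, and the bound on $\tau$ shows that $\gamma(u)=u$ is valid.

For $\|\mathbf x_U-\mathbf x_U^*\|\le2\rho$, we have $H(\mathbf x_U)\le C\,\sigma_U(\mathbf x_U;2\rho)^2$, with $C$ depending only on $n$. The first bound follows from Łojasiewicz's inequality. For polynomial costs, $H$ times a power of $1+g$ is a polynomial, and the second bound follows from Hörmander's inequality. There are finitely many sets $U$, so common constants can be chosen. ∎

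Under either hypothesis of Theorem 3, there is $L$ with $\omega(u)\le Lu$ for $u\le1$. We specify the levels with large $j$. The finitely many other levels, and level $0$, are chosen as in Section VI-D.

*Hypothesis (i).* Take $\gamma(u)=u$, $\rho_j=2^{-2^j}$ and $d_s=s$. Then $\rho_{j+1}=\rho_j^2$ and $\eta_s=\rho_s$. In level $j$, use
$$r=3\rho_j,\qquad k=\alpha(2\alpha+1)+1,\qquad M=1,\qquad \varepsilon=\rho_j^k,\qquad B=k2^{j+1}.$$
Take $u=\rho_j^{2\alpha+1}$. By Lemma 3, (A1) follows from
$$2L\rho_j^{2\alpha+1}<\theta\rho_j^{2\alpha},\qquad 8n\lambda\rho_j^k<\theta\rho_j^{k-1},$$
and both hold for large $j$. The interpolation error is $O(\rho_j^{k+1})$, and $2^B=\varepsilon^{-2}$. So (A2) and (A3) also hold for large $j$.

Level $j$ lasts $O(2^j)$ slots. With (9), stage $s$ therefore lasts $O(2^s)$ slots. For large $s$, every level with $k2^j\le2^{s-1}$ has resolution at least $2\omega(\eta_s)$. Hence $2^{J_s}>2^{s-1}/k$, and the right side of (10) is at most $6\cdot2^{-2^{s-1}/k}$.

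*Hypothesis (ii).* There are no false equilibria near $\mathbf x^*$, so $\gamma$ can be changed to equal the identity near $0$. Then $\psi(v,\rho)\ge\theta v$ for small $\rho$. Take $\rho_j=2^{-j}$, $d_s=2^s$ and $k=1$. Put $u=\theta_1\rho_j$ and $\varepsilon=\theta_2\rho_j$, with positive constants satisfying
$$\theta_1\le\tfrac12,\qquad 4L\theta_1<\theta,\qquad 8n2^n\theta_2<\theta\theta_1.$$
This gives (A1) for large $j$. The ratio $r/\varepsilon=3/\theta_2$ is constant, so (A2) and (A3) hold with $M$ and $B$ independent of $j$. Stage $s$ again lasts $O(2^s)$ slots. Moreover, $J_s\ge2^{s-1}-O(1)$, so the right side of (10) is $O(2^{-2^{s-1}})$.

*Conclusion.* In both cases, a slot $t$ of stage $s$ satisfies $t=O(2^s)$. After stage $s_0(\Delta)$, the error is therefore $O(e^{-2\nu t})$, with $\nu>0$ independent of $\Delta$. Including the earlier stages gives
$$\|\mathbf x(t)-\mathbf x^*\|\le C(\Delta)e^{-2\nu t}\qquad\text{if }\|\mathbf x(0)-\mathbf x^*\|\le\Delta,$$
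where $C$ can be taken positive, continuous and increasing. The error is also at most $\phi(\Delta,0)$. The geometric mean of these two bounds gives (5), with $\kappa(\Delta)=\sqrt{C(\Delta)\phi(\Delta,0)}$. ∎

### G. Proof of Corollary 1

Take $\gamma(u)=u$. The following statements hold for all large $s$, uniformly in $0\le j\le s$.

The interpolation is exact, so (A2) holds. Since $\omega(2r)\le\omega(6s)$ grows polynomially in $s$ and $2^B=\varepsilon^{-2}$, (A3) holds.

By Lemma 3, $\psi(v',\rho)\ge2^{-s}(v')^\alpha$ for $0<v'\le\rho\le s$. Put $v=\rho_{j+1}$ and $u=2^{-2s}v^\alpha$. Then $2\omega(u)\le2Lu<\psi(v,\rho)$, and
$$8n\lambda\varepsilon=8n\,2^{ns-s^22^j}<2^{-(2\alpha+1)s-\alpha^22^{j+1}}\le\psi(u,\rho).$$
This is (A1), so (S1) holds.

If $s^22^j\le2^{s-1}$, then $\varepsilon_{s,j}\ge2L2^{-2^s}\ge2\omega(\eta_s)$. This gives (S2), and Theorem 1 yields (2). It also gives $2^{J_s}>2^{s-1}/s^2$. By (10), the error in stage $s$ is at most $6\cdot2^{-2^{s-1}/s^2}$.

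By Lemma 1(ii), a slot $t$ of stage $s$ satisfies $2^{s-1}\le t\le C'_ns^{3n+2}2^s$. Hence $2^{s-1}/s^2$ is at least a constant depending on $n$ times $t/(\log t)^{3n+4}$. The stated rate follows. ∎

### H. Proof of Theorem 4

This is a counting argument of the kind used in [19]. The pseudo-gradient is $\mathbf x-\zeta\mathbf e_b$, where $\mathbf e_b$ is the $b$th unit vector, so $x_b^*=\zeta$.

The measurement of agent $b$ depends only on its own action. Its action $x_b(t)$ is therefore determined by the at most $(n-1)t$ bits it has received, and takes at most $2^{(n-1)t}$ values as $\zeta$ varies. The set of $\zeta$ within $2^{-nt}$ of one of these values has measure at most $2^{1-t}$. These measures are summable, and the Borel–Cantelli lemma gives the claim. ∎
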